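# A Polynomial Oracle Lower Bound for Randomized Reweighted Least Squares Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many weighted least squares problems are needed to minimize a sum of absolute residuals when the weights may be chosen adaptively and at random. Let an $N\times n$ matrix $A$, with $N=n^6$, be accessible only through products with $A$ and $A^{\mathrm T}$ and exact solutions of systems in $A^{\mathrm T}WA$, where $W$ is positive diagonal. We prove that a randomized algorithm with $k$ such queries cannot approximate $\min\{\|r\|_1:A^{\mathrm T}r=b\}$ on all inputs within a factor smaller than $c\sqrt n/k^2$, for an absolute constant $c>0$. Thus, in this model, basis pursuit, $l_\infty$ regression and linear programming need $\Omega(n^{1/4})$ queries even for a constant factor. As a consequence, every rule for REAPER whose weights depend continuously on the earlier iterates and residuals needs $\Omega(N^{1/24})$ iterations in the worst case, on $N$ points in dimension close to $N$.

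## Keywords

Linear Models, Iteratively Reweighted Least Squares, Convex Relaxation, Oracle Complexity, Randomized Algorithms

## 1. Introduction

A linear model can be protected against outliers by fitting it with distances in place of squared distances. For points $x_1,\dots,x_N\in\mathbb R^D$ and a target dimension $d$, Lerman, McCoy, Tropp and Zhang [1] introduced the convex program REAPER,

$$\min F(P):=\sum_{i=1}^N\|x_i-Px_i\|\quad\text{subject to}\quad 0\preceq P\preceq I\ \text{ and }\ \operatorname{tr}P=d. \tag{1}$$

They solved it by iteratively reweighted least squares (IRLS), which repeatedly computes

$$P^{(j)}=\arg\min\sum_{i=1}^N\omega_i^{(j)}\|x_i-Px_i\|^2\quad\text{subject to}\quad 0\preceq P\preceq I\ \text{ and }\ \operatorname{tr}P=d. \tag{2}$$

Luo and Ye [2] proposed the CIRLS weights $1/\max\{\eta^j+\delta,\|x_i-P^{(j)}x_i\|\}$, and analyzed the limit points for data that span $\mathbb R^D$. In their experiments this change reduced the iteration count from about 50 to about 30, almost independently of $D$ between 50 and 300. Daubechies et al. [3], Kümmerle et al. [4] and Lerman et al. [5] proved linear rates for other smoothing rules in related problems, under exact recovery conditions. It is natural to ask whether some choice of weights, possibly random, keeps the count bounded or polylogarithmic on all data.

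The basic form of this question concerns the problem

$$\mathrm{OPT}(A,b):=\min\{\|r\|_1:A^{\mathrm T}r=b\}=\max\{\langle b,y\rangle:\|Ay\|_\infty\le1\}, \tag{3}$$

where $A\in\mathbb R^{N\times n}$ has rank $n$. The minimum is basis pursuit with $n$ measurements, or equivalently $l_1$ regression with $N$ observations and $N-n$ parameters. The maximum is a linear program in $n$ variables.

Building on Christiano et al. [6], Ene and Vladu [7] approximated (3) to a fixed relative accuracy with $\tilde O(N^{1/3})$ linear systems in matrices $A^{\mathrm T}WA$. Here $\tilde O$ hides logarithmic factors. The bounds that depend on $n$ use randomization. Jambulapati, Liu and Sidford [8] need $\tilde O(n^{1/3})$ systems for $l_\infty$ regression at fixed accuracy, and Lee and Sidford [9] need $\tilde O(\sqrt n)$ systems for linear programming at high accuracy.

The published lower bounds concern particular methods or other oracles. Bubeck et al. [10] proved limitations of self-concordant barriers for $l_p$ balls. Adil et al. [11] proved lower bounds for zero-respecting algorithms with proximal oracles, and noted that these do not show their regression bounds to be optimal. Braverman et al. [12] and Dereziński et al. [13] proved randomized lower bounds for matrix-vector products, but for linear algebra problems that become easy once systems can be solved. We know of no earlier polynomial lower bound for randomized algorithms that may solve arbitrary weighted systems.

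In this paper, we prove such a bound. For $N=n^6$, an algorithm with $k$ solves or matrix-vector products has approximation factor at least $c\sqrt n/k^2$ for (3) (Theorem 1). No restriction is placed on the weights, on the right-hand sides, or on the computation between queries, and all answers are exact. For polylogarithmic $k$ the bound is sharp up to logarithmic factors. For a constant factor it gives $k=\Omega(n^{1/4})$, which leaves a gap to the upper bound $\tilde O(n^{1/3})$. We then answer the question about REAPER in the negative, for rules that are continuous or that read their observations with arbitrarily small noise (Theorem 2).

The hard instance contains a chain of hidden groups of rows. The main difficulty is that an exact solve depends on all the rows, so the usual argument that distant links have no effect on the answers is unavailable. We show instead that the next link can be inserted after the queries have been made. The insertion is a rank-one change that leaves every answer exactly as it was and nearly preserves probability.

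Hidden chains go back to Nemirovski [14]. Conditioning a Gaussian matrix on adaptive products is used in [12] [15]. Lemma 1 is a computation of Kac–Rice type [16], and Lemma 2 adapts the rotation argument of Kane [17] to a Gaussian measure with a polynomial weight.

Section 2 describes the class of algorithms. Section 3 proves the lower bound, Section 4 applies it to linear models, and Section 5 concludes the paper.

## 2. The General Reweighted Least Squares Algorithm

The algorithms that we consider have the form of **Algorithm 1**. All choices in it are arbitrary Borel functions of the available information.

> **Algorithm 1** Randomized reweighted least squares for problem (3)
>
> **Require:** the vector $b$, a budget $k$, and oracle access to $A$
>
> Draw a random seed.
>
> **For** $j=1,\dots,k$: using $b$, the seed and the earlier answers, request one of
>
> - $Ah$, for a chosen $h\in\mathbb R^n$;
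> - $A^{\mathrm T}z$, for a chosen $z\in\mathbb R^N$;
> - $(A^{\mathrm T}WA)^{-1}h$, for a chosen $h\in\mathbb R^n$ and a chosen positive diagonal $W$.
>
> **End for**, and output a number.

The algorithm has *approximation factor* $\alpha\ge1$ if, for every $A$ of rank $n$ and every $b$, its output lies in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$ with probability at least $2/3$.

A weighted regression with an arbitrary target costs a constant number of queries. So does a Newton step for a separable barrier of the constraints $\|Ay\|_\infty\le1$. Constant-factor estimates of all leverage scores cost $O(\log N)$ random queries.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_Y$ for the orthoprojector onto a subspace $Y$.

For the analysis, fix the seed and give the algorithm some extra information. We maintain subspaces $Y\subset\mathbb R^n$ and $Z\subset\mathbb R^N$, both initially $\{0\}$, and allow three kinds of *moves*.

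- **(a)** Choose $y$.
- **(b)** Choose $z$, set $y=A^{\mathrm T}z$, and add $z$ to $Z$.
- **(c)** Choose $W$ and $h\in Y$, set $y=(A^{\mathrm T}WA)^{-1}h$, and add $WAy$ to $Z$.

In every move, $y$ and $Ay$ are revealed and $y$ is added to $Y$. A solve with a general $h$ is a move (a) followed by a move (c). Hence $k$ queries can be simulated by $T=2k$ moves.

Let $\tau$ be the *transcript* of the first $t$ moves, and let $Y_t,Z_t$ be the resulting subspaces. Their dimensions are at most $t$, and $A^{\mathrm T}Z_t\subset Y_t$. Among matrices of rank $n$, those that produce $\tau$ are exactly those in the affine space

$$\mathcal F_\tau=\{A\Pi_{Y_t}+B:\ BY_t=0,\ B^{\mathrm T}Z_t=0\}. \tag{4}$$

Indeed, $\tau$ determines $A$ on $Y_t$ and $A^{\mathrm T}$ on $Z_t$, and these two restrictions determine the answers to all the moves made. We call $\mathcal F_\tau$ the *fiber* of $\tau$.

The transcript $\tau$ also determines the next move. Put $p(A)=\Pi_{Y_t^\perp}y$ if that move is of type (a) or (b), and $p(A)=\Pi_{Y_t^\perp}\operatorname{adj}(A^{\mathrm T}WA)h$ if it is of type (c). Then

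$$Y_{t+1}=Y_t\oplus\mathbb R\,p(A). \tag{5}$$

Fix a unit vector $u\in\mathbb R^n$ and replace $A$ by $A+vu^{\mathrm T}$. Then $p$ and every $\det(A^{\mathrm T}WA)$ are *polynomials of degree at most two in $v$*. To see this, take $u$ as the first basis vector. Only the first row and column of $A^{\mathrm T}WA$ depend on $v$; the corner entry is quadratic and the others are affine.

## 3. Lower Bound for the Algorithm

In this section $n$ is large, $N=n^6$, and $1\le T\le n^{1/4}$. All asymptotic estimates are uniform in $T$ and in the algorithm. We prepare five lemmas and then prove the main theorem. The first lemma describes the conditional law of a matrix given a transcript.

**Lemma 1** *Fix $b$, the seed, and $t\le T$. There is a measure $\nu$ on transcripts of $t$ moves such that, for every Borel function $\phi\ge0$,*

$$\int\phi(A)\,dA=\int\!\!\int_{\mathcal F_\tau}\phi(A)J_\tau(A)\,dA\;\nu(d\tau). \tag{6}$$

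*Here $dA$ denotes Lebesgue measure on the space in question, and $J_\tau(A)$ is the product of $\det(A^{\mathrm T}WA)$ over a set of moves of type (c) determined by $\tau$.*

*Proof.* By induction, it suffices to decompose Lebesgue measure on one fiber according to the next answer. For moves (a) and (b), Fubini's theorem gives Lebesgue measure on the new fibers.

Consider a move (c). Write $A=X+B$ as in (4), where $X$ is a known injective map on $Y$ and $B$ is a free map from $Y^\perp$ to $Z^\perp$. Write $y=y_0+u$ with $y_0\in Y$ and $u\in Y^\perp$, and put $v=Bu$ and $M=X^{\mathrm T}WX$. The component in $Y$ of the equation $A^{\mathrm T}WAy=h$ gives

$$y_0=M^{-1}(h-X^{\mathrm T}Wv).$$

Consequently $\Pi_{Z^\perp}WAy=z(v):=\zeta+Kv$, where

$$\zeta=\Pi_{Z^\perp}WXM^{-1}h,\qquad K=\Pi_{Z^\perp}\big(W-WXM^{-1}X^{\mathrm T}W\big)\Pi_{Z^\perp}.$$

Both $\zeta$ and $K$ are known. The operator $K$ is positive semidefinite, with rank at least $N-2T>n$. The component of the equation in $Y^\perp$ is

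$$\Phi(B,u):=B^{\mathrm T}(\zeta+KBu)=0. \tag{7}$$

The operator $B^{\mathrm T}KB$ is the Schur complement of $M$ in $A^{\mathrm T}WA$, so

$$\det(B^{\mathrm T}KB)=\det(A^{\mathrm T}WA)/\det M. \tag{8}$$

If $\zeta=0$, then $u=0$ and the fiber does not change. Suppose $\zeta\ne0$. Let $\Omega$ be the set of $B$ for which $B^{\mathrm T}KB\succ0$ and the solution of (7) satisfies $u\ne0$ and $z(Bu)\neq0$. This set is open. It has full measure, because for almost every $B$ we have $B^{\mathrm T}\zeta\ne0$ and $\zeta\notin\operatorname{range}(KB)$. The answer is equivalent to the pair $(u,v)$, and the new fiber is $\{B:Bu=v,\ B^{\mathrm T}z(v)=0\}$.

Let $\phi$ be continuous with compact support in $\Omega$. Let $\beta_\epsilon$ be a continuous probability density on $Y^\perp$, supported in the ball of radius $\epsilon$. Since $\Phi$ is affine in $u$,

$$\int\phi(B)\,dB=\iint\phi(B)\det(B^{\mathrm T}KB)\,\beta_\epsilon(\Phi(B,u))\,dB\,du. \tag{9}$$

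For small $\epsilon$, the integrand is supported in a fixed compact set on which $u\ne0$ and $z(Bu)\ne0$. For fixed $u$ write

$$B=\frac{vu^{\mathrm T}}{\|u\|^2}+\frac{z(v)q^{\mathrm T}}{\|z(v)\|^2}+B',\qquad q\in Y^\perp\cap u^\perp,\quad B'u=0,\quad B'^{\mathrm T}z(v)=0.$$

Two applications of Fubini's theorem give $dB=c(u,v)\,dB'\,dq\,dv$, with $c(u,v)$ positive and continuous. In these coordinates

$$\Phi=\langle v,z(v)\rangle\,u/\|u\|^2+q,$$

which does not involve $B'$.

The gradient of $\langle v,z(v)\rangle$ is $\zeta+2Kv$. It is nonzero wherever $\Phi=0$, because there its inner product with $v$ is $u^{\mathrm T}B^{\mathrm T}KBu>0$. Letting $\epsilon\to0$ in (9) therefore gives

$$\int\phi\,dB=\int du\int_{\langle v,z(v)\rangle=0}\frac{c(u,v)\|u\|}{\|\zeta+2Kv\|}\left(\int\phi(B)\det(B^{\mathrm T}KB)\Big|_{q=0}\,dB'\right)d\sigma(v),$$

where $\sigma$ is surface measure. The inner integral runs over the new fiber. By (8) this is the required decomposition, and it extends to all Borel $\phi\ge0$. ∎

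The next lemma controls the determinants in (6), however large or small the weights are.

**Lemma 2** *Let $v$ be a random vector in a Euclidean space, with density proportional to $J(v)e^{-\|v\|^2/2}$, where $J\ge0$ is a polynomial of degree at most $2T$. Let $\psi$ be a polynomial map of degree at most two into a Euclidean space. Then, for an absolute constant $C$ and every $\Lambda>0$,*

$$\mathbb P\big(\|\nabla\psi(v)\|_F>\Lambda\|\psi(v)\|\big)\le CT/\Lambda. \tag{10}$$

*Proof.* We first show that a trigonometric polynomial $R(\varphi)$ of degree at most two satisfies $\|R'\|>\Lambda\|R\|$ on a fraction $O(1/\Lambda)$ of the circle.

If $R$ is scalar and nonzero, factorization gives $|R'/R|\le2+\sum_j|e^{i\varphi}-z_j|^{-1}$ with at most four roots $z_j$, and the claim follows. If $R$ is vector valued, let $a$ be a standard Gaussian vector. At a point where $\|R'\|>\Lambda\|R\|$, the two Gaussian variables $\langle a,R'\rangle\pm\Lambda\langle a,R\rangle$ have positive covariance. Hence $|\langle a,R'\rangle|>\Lambda|\langle a,R\rangle|$ with probability at least $1/2$. Averaging the scalar claim over $a$ proves the vector claim.

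Now let $\tilde v$ be standard Gaussian and independent of $v$. The pair $(v,\tilde v)$ has density proportional to $J(v)$ with respect to the standard Gaussian measure. That measure is invariant under

$$(v,\tilde v)\mapsto(v_\varphi,\ dv_\varphi/d\varphi),\qquad v_\varphi=v\cos\varphi+\tilde v\sin\varphi.$$

The function $J(v_\varphi)$ is a nonnegative trigonometric polynomial of degree at most $2T$. Its Fourier coefficients are bounded by its mean, so it is at most $4T+1$ times its mean. Averaging over $\varphi$ and applying the claim to $R(\varphi)=\psi(v_\varphi)$ gives

$$\mathbb P\big(\|\nabla\psi(v)\tilde v\|>\Lambda\|\psi(v)\|\big)=O(T/\Lambda).$$

Given $v$, the Paley–Zygmund inequality shows that $\|\nabla\psi(v)\tilde v\|\ge\frac12\|\nabla\psi(v)\|_F$ with probability at least $3/16$. This proves (10). ∎

We now define the hard instances. Put

$$s=\lceil n/T\rceil,\qquad \kappa=n^{1/20},\qquad \rho=\frac{\sqrt{\log n}}{60},\qquad \lambda=\rho\sqrt{n/T}.$$

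Draw the following independently:

- an $N\times n$ matrix $\Xi$ with standard Gaussian entries, whose rows we call $\xi_i$;
- vectors $f_0,\dots,f_T$ with law $\mathcal N\big(0,\frac{\rho^2}{400T}I_n\big)$;
- vectors $g_1,\dots,g_{T+1}\in\mathbb R^N$, each a sum of $s$ independent, uniformly chosen standard basis vectors.

Set $f_{T+1}=0$ and

$$b=f_0,\qquad A_t=\Xi+\sum_{j=1}^t g_j(f_{j-1}-f_j)^{\mathrm T},\qquad 0\le t\le T+1. \tag{11}$$

Thus $A_t$ contains $t$ links of a chain, and the last link closes the chain. We use the standard fact [18] that an $m\times l$ standard Gaussian matrix, with $m\ge l$, has least singular value at least $\sqrt m-\sqrt l-x$ with probability at least $1-e^{-x^2/2}$.

**Lemma 3** *With probability $1-o(1)$,*

$$\mathrm{OPT}(A_T,b)\ge\frac{\sqrt n}{14400\,T}\qquad\text{and}\qquad\mathrm{OPT}(A_{T+1},b)\le8T. \tag{12}$$

*Proof.* Each estimate below holds with probability $1-o(1)$.

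Let $y$ be the shortest vector with $\langle f_j,y\rangle=1$ for $0\le j\le T$. The matrix with columns $f_j$ has least singular value at least $\rho\sqrt n/(40\sqrt T)$, so $\|y\|\le60T/(\rho\sqrt n)$. By (11) we have $A_Ty=\Xi y$, and $y$ is independent of $\Xi$. Hence

$$\|A_Ty\|_\infty\le4\sqrt{\log n}\,\|y\|\le14400\,T/\sqrt n.$$

Every feasible $r$ satisfies $1=\langle b,y\rangle\le\|r\|_1\|A_Ty\|_\infty$. This proves the first bound.

For the second bound, put $A=A_{T+1}$ and $r=s^{-1}\sum_jg_j$. The $s(T+1)$ chosen indices are distinct, so $\|r\|_1=T+1$ and $\langle g_j,r\rangle=1$ for every $j$. The sum in (11) telescopes, giving $A^{\mathrm T}r=b+\Xi^{\mathrm T}r$, and

$$\|\Xi^{\mathrm T}r\|\le2\sqrt{n(T+1)/s}\le3T.$$

Since $\|A-\Xi\|_F=O(\rho n)$, the least singular value of $A$ is at least $\sqrt N/2$. The vector $r'=A(A^{\mathrm T}A)^{-1}\Xi^{\mathrm T}r$ therefore has $\|r'\|_1\le\sqrt N\|r'\|\le6T$. The vector $r-r'$ is feasible, and its $l_1$ norm is at most $8T$. ∎

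The following lemma says that the Gaussian rows contain imitations of every small shift. For $m\in\mathbb R^n$ define

$$\ell_m(\xi)=\min\big\{\kappa,\ \exp(\langle\xi,m\rangle-\|m\|^2/2)\big\}.$$

**Lemma 4** *With probability at least $1-e^{-n/4}$,*

$$\frac1N\sum_{i=1}^N\ell_m(\xi_i)\ge1-\frac2{n^2}\qquad\text{for all }\|m\|\le\rho. \tag{13}$$

*Proof.* The variable $L=\exp(\langle\xi,m\rangle-\|m\|^2/2)$ has mean one, and

$$\mathbb E(L-\kappa)_+\le\kappa^{-80}\,\mathbb EL^{81}\le n^{-4}e^{3240\rho^2}\le n^{-3}.$$

By Hoeffding's inequality, the average in (13) falls more than $n^{-2}$ below its mean with probability at most $\exp(-2n^{1.9})$. Take a union bound over an $n^{-4}$-net of the ball, which has $e^{O(n\log n)}$ points. Except with probability $Ne^{-n/2}$, all rows satisfy $\|\xi_i\|\le2\sqrt n$, and then each $\ell_m(\xi_i)$ is $n$-Lipschitz in $m$. This extends the bound from the net to the ball. ∎

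Write $\mathbb P_t$ for probabilities when the algorithm runs on $(A_t,b)$. Append a trivial move, so that $Y_{T+1}$ is defined. Let $G_t$ be the event

$$\|\Pi_{Y_t}f_t\|\le3\rho/4,$$

which says that the first $t$ moves have not located the free end of the chain. The next lemma is the main step.

**Lemma 5** *Fix the seed and $0\le t\le T$. Let $H$ be any event determined by $b$ and the transcript of the first $t$ moves. Then*

$$\mathbb P_{t+1}(H\cap G_{t+1})\ge\mathbb P_t(H\cap G_t)-\frac1{100T}. \tag{14}$$

*Proof.* Write $A=A_t$, $S=A-\Xi$, $f=f_{t+1}$, $\mu=f_t-f$ and $g=g_{t+1}=e_{i_1}+\dots+e_{i_s}$. Let $\tau$, $Y$, $Z$, $J=J_\tau$ and $p$ refer to the first $t$ moves on $A$. Split $\mu=m+\mu'$, with $m\in Y$ and $\mu'\in Y^\perp$.

*Step 1. Inserting the link.* Define

$$A'=A+\Pi_{Z^\perp}g\,\mu'^{\mathrm T}. \tag{15}$$

Fix all the vectors $f_j$ and $g_j$. Then $A\mapsto A'$ is a translation of each fiber (4), so $A'$ produces the same transcript as $A$. By (6), this map has Jacobian $J(A')/J(A)$.

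The matrix $A_{t+1}$ is Gaussian with mean $S+g\mu^{\mathrm T}$, and

$$A'-S-g\mu^{\mathrm T}=\Xi-gm^{\mathrm T}-\Pi_Zg\,\mu'^{\mathrm T}.$$

Since $A^{\mathrm T}Z\subset Y$, we have $\Pi_ZA\mu'=0$, and so $\Pi_Z\Xi\mu'=-\Pi_ZS\mu'$. Changing variables in the Gaussian integral gives

$$\mathbb P_{t+1}(H\cap G_{t+1})=\mathbb E\big[\mathbf 1_H\mathbf 1_{G'}L_1L_2L_3\big]. \tag{16}$$

Here $H$ is evaluated on $A$, the event $G'$ is $G_{t+1}$ evaluated on $A'$, and

$$L_1=\exp\big(g^{\mathrm T}\Xi m-\tfrac12\|g\|^2\|m\|^2\big),$$

$$L_2=\exp\big(-g^{\mathrm T}\Pi_ZS\mu'-\tfrac12\|\Pi_Zg\|^2\|\mu'\|^2\big),\qquad L_3=\frac{J(A')}{J(A)}.$$

*Step 2. A good event that does not involve $g$.* Let $u=\mu'/\|\mu'\|$, or a fixed unit vector of $Y^\perp$ if $\mu'=0$. We differentiate functions of $A$ along $A+vu^{\mathrm T}$, with respect to $v\in Z^\perp$. Let $\mathcal E$ be the event that the following five statements hold.

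1. Inequality (13) holds.
2. The indices in $g_1,\dots,g_t$ are distinct, and $\|f_j\|\le\lambda/2$ for all $j\le t+1$.
3. We have $\|\Pi_{Y^+}f\|\le\rho/4$, where $Y^+=Y\oplus\mathbb Rp(A)$.
4. Each of the determinants $Q$ that make up $J$ satisfies $\|\nabla Q(A)\|\le\kappa T^3Q(A)$.
5. Both $\psi=p$ and $\psi=\langle p,f\rangle$ satisfy
$$\|\nabla\psi(A)\|_F\le\kappa T^2\|\psi(A)\|,\qquad\|\nabla^2\psi(A)\|_F\le\kappa^2T^4\|\psi(A)\|.$$

Statements 1 and 2 fail with probability $O(n^{-4})$.

The vector $f$ is independent of $Y^+$. It is zero if $t=T$, and otherwise $\dim Y^+\le T$. So statement 3 fails with probability at most

$$\mathbb P(\chi_T^2>25T)\le2^{T/2}e^{-25T/4}\le0.003/T.$$

For statements 4 and 5, condition on $f_0,\dots,f_{t+1}$, on $g_1,\dots,g_t$, and on $\tau$. This fixes $u$. By Lemma 1, $A$ then has density proportional to $J(A)e^{-\|A-S\|_F^2/2}$ on its fiber. The matrices $vu^{\mathrm T}$ with $v\in Z^\perp$ form a subspace of directions of this fiber. Condition also on the component of $A$ orthogonal to that subspace.

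The remaining variable $v=\Pi_{Z^\perp}\Xi u$ has a density of the form required in Lemma 2, because $J$ has at most $T$ factors, each of degree at most two in $v$. Apply (10) to each $Q$, to both maps $\psi$, and to their gradients. The total failure probability is $O(1/(\kappa T))$. Thus

$$\mathbb P(\mathcal E^c)\le0.003/T+o(1/T). \tag{17}$$

*Step 3. Choosing the rows.* Fix an outcome in $\mathcal E\cap G_t$, so that only $g$ remains random. Then $\|m\|\le3\rho/4+\rho/4=\rho$, $\|\mu'\|\le\lambda$ and $\|S\|_F\le\lambda\sqrt{2n}$. Define a probability distribution on the rows by

$$q(i)=\frac{\ell_m(\xi_i)}{\sum_j\ell_m(\xi_j)}\le\frac{2\kappa}N.$$

When $i_1,\dots,i_s$ are distinct, $L_1$ factors over these indices, and (13) gives

$$N^{-s}L_1\ge(1-2n^{-2})^s\prod_{l=1}^sq(i_l)=\big(1-o(1/T)\big)\prod_{l=1}^sq(i_l). \tag{18}$$

Let $\mathbb E_q$ denote expectation when the indices are drawn independently from $q$. They are then distinct except with probability $O(n^{-3})$.

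Put $\theta=2\kappa s/\sqrt N\le4\kappa/(Tn^2)$. For a linear map $M$ and a bilinear map $M'$, the triangle and Cauchy–Schwarz inequalities give

$$\mathbb E_q\|Mg\|\le\theta\|M\|_F,\qquad\mathbb E_q\|M'(g,g)\|\le(\theta+\theta^2)\|M'\|_F. \tag{19}$$

In the second bound, the term $\theta$ accounts for the terms $M'(e_{i_l},e_{i_l})$, and $\theta^2$ accounts for the others.

*Step 4. The factors $L_2$ and $L_3$.* We have $L_2\ge1-\Delta_2$, where $\Delta_2=|g^{\mathrm T}\Pi_ZS\mu'|+\lambda\|\Pi_Zg\|$. By (19),

$$\mathbb E_q\Delta_2\le\theta\big(\lambda^2\sqrt{2n}+\lambda\sqrt T\big)=O\big(\kappa\rho^2n^{-1/2}/T\big)=o(1/T). \tag{20}$$

The change (15) adds $w=\|\mu'\|\Pi_{Z^\perp}g$ to the variable $v$. Each determinant $Q$ is a nonnegative polynomial of degree at most two in $v$, and is therefore convex in $v$. Hence $L_3\ge1-\Delta_3$, where $\Delta_3=\sum_Q|\langle\nabla Q(A),w\rangle|/Q(A)$. By statement 4 and $T\le n^{1/4}$,

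$$\mathbb E_q\Delta_3\le T\cdot\theta\lambda\cdot\kappa T^3=O\big(\kappa^2\rho\,n^{-5/8}/T\big)=o(1/T). \tag{21}$$

Since $L_2$ and $L_3$ are nonnegative, $L_2L_3\ge1-\Delta_2-\Delta_3$.

*Step 5. The next move.* For $\psi=p$ and $\psi=\langle p,f\rangle$, the Taylor expansion of order two is exact. Statement 5 and (19) give

$$\mathbb E_q\|\psi(A')-\psi(A)\|\le2\theta\big(\lambda\kappa T^2+\lambda^2\kappa^2T^4\big)\|\psi(A)\|=O\big(\kappa^3\rho^2n^{-1/4}/T\big)\|\psi(A)\|. \tag{22}$$

Note that $\kappa^3\rho^2n^{-1/4}\to0$. By Markov's inequality, except with $q$-probability $o(1/T)$, both maps satisfy $\|\psi(A')-\psi(A)\|\le\frac12\|\psi(A)\|$. Assume that they do.

If $p(A)=0$, then $p(A')=0$, and $G'$ follows from (5) and statement 3. Otherwise,

$$\|\Pi_Yf\|^2+\frac{\langle p(A'),f\rangle^2}{\|p(A')\|^2}\le\|\Pi_Yf\|^2+9\,\frac{\langle p(A),f\rangle^2}{\|p(A)\|^2}\le9\|\Pi_{Y^+}f\|^2\le(3\rho/4)^2.$$

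By (5), the left side is the squared norm of the projection of $f$ onto the space $Y_{t+1}$ of $A'$. So $G'$ holds in this case too.

Combining Steps 3–5, on $\mathcal E\cap G_t$ the average of $\mathbf 1_{G'}L_1L_2L_3$ over $g$ is at least $1-o(1/T)$. The integrand in (16) is nonnegative everywhere, so (16) and (17) imply (14). ∎

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $N=n^6$ and $k\ge1$. If a randomized algorithm of the form of Algorithm 1 makes at most $k$ queries and has approximation factor $\alpha$ on $N\times n$ matrices, then*

$$\alpha\ge\frac{c\sqrt n}{k^2}. \tag{23}$$

*Proof.* Put $T=2k$. Since $\alpha\ge1$, by decreasing $c$ we may assume that $n$ is large and $T\le n^{1/4}$.

Fix the seed. The event $G_0$ is certain. Applying Lemma 5 for $t=0,\dots,T-1$, with $H$ the certain event, gives $\mathbb P_T(G_T)\ge0.99$. One more application, with $t=T$, gives

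$$\mathbb P_{T+1}(H)\ge\mathbb P_T(H)-0.02 \tag{24}$$

for every event $H$ determined by $b$ and the full transcript. Take for $H$ the event that the output is at least $\sqrt n/(14400T)$, and average (24) over the seed.

By Lemma 3, $\mathbb P_T(H)\ge2/3-o(1)$. If $8T\alpha<\sqrt n/(14400T)$, the same lemma gives $\mathbb P_{T+1}(H)\le1/3+o(1)$, which contradicts (24). Therefore $\alpha\ge\sqrt n/(115200\,T^2)$. ∎

**Remark.** For polylogarithmic $k$, the bound (23) is sharp up to logarithmic factors. With $\tilde O(1)$ random queries one can compute $l_\infty$ Lewis weight overestimates [8]. These give a positive diagonal $W$ with $\operatorname{tr}W=O(n)$ and $a_i^{\mathrm T}(A^{\mathrm T}WA)^{-1}a_i=O(1)$ for every row $a_i$. Put $\gamma^2=b^{\mathrm T}(A^{\mathrm T}WA)^{-1}b$. The triangle inequality gives $\gamma=O(\mathrm{OPT})$. The feasible vector $WA(A^{\mathrm T}WA)^{-1}b$ has $l_1$ norm at most $\gamma\sqrt{\operatorname{tr}W}$, so it achieves the factor $O(\sqrt n)$.

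## 4. Applications to Linear Models

Theorem 1 concerns the optimal value. It also applies to algorithms that return a solution.

**Corollary 1** *Let $N=n^6$ and fix $\alpha\ge1$. With the queries of Algorithm 1, a randomized algorithm needs $\Omega(n^{1/4})$ queries in the worst case to find, with probability $2/3$, a feasible point within a factor $\alpha$ of the optimum for any one of the problems*

$$\min_{A^{\mathrm T}r=b}\|r\|_1,\qquad\min_{\langle b,y\rangle=1}\|Ay\|_\infty,\qquad\max_{-\mathbf 1\le Ay\le\mathbf 1}\langle b,y\rangle.$$

*Proof.* For $b\neq0$, the three optimal values are $\mathrm{OPT}$, $1/\mathrm{OPT}$ and $\mathrm{OPT}$. Evaluating the objective at the returned point costs at most one query, and it yields an estimate of $\mathrm{OPT}$ within a factor $\alpha$. ∎

We now return to REAPER. A *reweighting rule* draws a seed and then chooses each positive weight vector $\omega^{(j)}$ in (2). The choice is a Borel function of the seed, the earlier iterates $P^{(l)}$, and the earlier residual vectors $x_i-P^{(l)}x_i$. We call the rule *admissible* if at least one of the following holds.

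- For each seed, the weights are continuous functions of these matrices and vectors.
- The rule is arbitrary, but it reads every entry of these matrices and vectors with independent Gaussian noise of a fixed positive variance, however small.

The first class contains the IRLS algorithm of [1] and the CIRLS algorithm of [2], with any positive smoothing schedule. It also contains all their continuous damped, extrapolated and randomized variants. Let $F^\star$ be the optimal value of (1).

**Theorem 2** *Let $n\ge2$, $N=n^6$, $d=N-n$ and $D=d+1$. Suppose that, on every list of $N$ points spanning $\mathbb R^D$, an admissible rule achieves*

$$\min_{j\le k}F(P^{(j)})\le\alpha F^\star$$

*with probability at least $2/3$. Then $\alpha\ge cN^{1/12}/(4k^2)$. In particular, a constant factor requires $k=\Omega(N^{1/24})$.*

*Proof.* Take an instance $(A,b)$ of (3) with $b\ne0$. Let the columns of $U\in\mathbb R^{N\times d}$ be a basis of $\ker A^{\mathrm T}$, and let $A^{\mathrm T}r_0=b$. For $\epsilon>0$, take as data the rows of

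$$X_\epsilon=[\,\epsilon^{-1}U,\ r_0\,].$$

They span $\mathbb R^D$. With $Q=I-P$, the constraints in (1) become $Q\succeq0$ and $\operatorname{tr}Q=1$.

Let $r_0+U\beta$ be optimal for (3), and let $Q$ be the orthoprojector onto the vector $(\epsilon\beta,1)$. This vector has norm at least one, so

$$F^\star\le\mathrm{OPT}(A,b)\qquad\text{for every }\epsilon>0. \tag{25}$$

Put $W=\operatorname{diag}(\omega)^{-1}$ and $C_\epsilon=X_\epsilon^{\mathrm T}W^{-1}X_\epsilon$. Step (2) minimizes $\operatorname{tr}(QC_\epsilon Q)$. By the Cauchy–Schwarz inequality, its solution is $Q=C_\epsilon^{-1}/\operatorname{tr}C_\epsilon^{-1}$. With $\Theta=\operatorname{diag}(\epsilon I_d,1)$ we have

$$C_\epsilon^{-1}=\Theta C_1^{-1}\Theta,\qquad X_\epsilon C_\epsilon^{-1}=X_1C_1^{-1}\Theta.$$

Therefore, as $\epsilon\to0$ and locally uniformly in $\omega$,

$$Q\to e_De_D^{\mathrm T},\qquad X_\epsilon Q\to r(\omega)e_D^{\mathrm T},\qquad r(\omega)=\frac{X_1C_1^{-1}e_D}{e_D^{\mathrm T}C_1^{-1}e_D}. \tag{26}$$

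The vector $r(\omega)$ minimizes $\sum_i\omega_ir_i^2$ over $r_0+\operatorname{range}U$. Hence $r(\omega)=WA(A^{\mathrm T}WA)^{-1}b$, which costs two queries.

Define an algorithm for (3) as follows. Run the rule on the limiting observations in (26), adding the noise if the rule is of the second kind, and output $\min_{j\le k}\|r(\omega^{(j)})\|_1$. This algorithm makes $2k$ queries, and its output is at least $\mathrm{OPT}$.

For a continuous rule, induction on $j$ shows that $\min_jF(P^{(j)})$ converges to this output for every seed. By (25) and the reverse Fatou lemma, the output is at most $\alpha\,\mathrm{OPT}$ with probability at least $2/3$.

For a noisy rule, fixing the seed and the sequence of noisy observations fixes all the weights. By (26), both the density of that sequence and the value $\min_jF(P^{(j)})$ converge pointwise. By Scheffé's lemma the densities converge in $L^1$, so the same conclusion follows.

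In both cases the algorithm has approximation factor $\alpha$, and Theorem 1 completes the proof. ∎

**Corollary 2** *In the dimensions of Theorem 2, let $a\ge1$ be fixed and $0<\gamma<1$. Suppose that, for every $k$ and on all spanning data, an admissible rule achieves $F(P^{(k)})-F^\star\le N^a\gamma^kF^\star$ with probability at least $2/3$. Then*

$$\log(1/\gamma)=O\big(N^{-1/24}\log N\big).$$

*Proof.* Apply Theorem 2 with $\alpha=2$ and $k=\lceil a\log N/\log(1/\gamma)\rceil$. ∎

Thus geometric decay of the smoothing parameter cannot give an error bound of this form with a ratio $\gamma$ independent of $N$, and neither can any other admissible rule.

## 5. Conclusion

We have shown that randomized algorithms need $\Omega(n^{1/4})$ weighted solves or matrix-vector products to approximate basis pursuit, $l_\infty$ regression or a linear program within a constant factor, for matrices of size $n^6\times n$. For REAPER, no admissible reweighting rule has a worst-case iteration count that is bounded or polylogarithmic in the number of points.

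These are worst-case bounds on the number of queries. They do not bound the running time of methods that use the data in other ways, and they do not conflict with fast convergence under recovery conditions. Two questions remain open. The first is the true exponent for constant accuracy, which lies between $1/4$ and $1/3$. The second is whether the bound $n^{1/4}$ persists when $N=O(n)$.
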